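# The Null Space Property for Multiple Measurement Vectors with General Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Lai and Liu proved that joint recovery on a fixed support by $\ell_p$ minimization of the Euclidean row norms, $0<p\le1$, is characterized by the null space property for a single linear system. We determine all nondecreasing subadditive penalties for which this holds for every matrix and every support. They are exactly the functions $at^p+bt^q$ with $a,b\ge0$ and $0\le p\le q\le1$. For concave penalties we prove two substitutes, both optimal over that class. On a support of size $s$ it suffices to test $\lfloor(\sqrt{8s+1}-1)/2\rfloor$ measurement vectors, and the joint null space constant is at most $1.433\ldots$ times the single-vector one. Finally, if recovery is required on all supports of size at most $s$, the equivalence holds for every concave penalty with finite slope at the origin, but not for every concave penalty.

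## 1 Introduction

In the multiple measurement vector (MMV) problem, one is given a real $m\times N$ matrix $A$ and data $B=AX$, where the $r$ columns of $X\in\mathbb R^{N\times r}$ are supported in a common small index set. Writing $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^r$ for the rows of $X$, one tries to recover $X$ from

$$\text{minimize}\ \sum_{j=1}^N f(\|\mathbf x_j\|_2)\quad\text{subject to}\quad AX=B.\tag{1}$$

Throughout, $f$ is a *penalty*: a nondecreasing, subadditive function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$ and $f\not\equiv0$. Examples are $t^p$ for $0<p\le1$, the capped $\ell_1$ penalty $\min(t,1)$, $\log(1+t)$, $1-e^{-t}$, SCAD and MCP. We use the convention $0^0=0$, so that $t^0$ is the $\ell_0$ penalty.

Let $\mathcal N_r(A)=\{U\in\mathbb R^{N\times r}:AU=0\}$. For an index set $S\subset\{1,\dots,N\}$, consider two conditions.

$(a_r)$ Every $X\in\mathbb R^{N\times r}$ whose rows vanish outside $S$ is the unique solution of (1) with $B=AX$.

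$(b_r)$ Every nonzero $U\in\mathcal N_r(A)$, with rows $\mathbf u_j$, satisfies

$$\sum_{j\in S}f(\|\mathbf u_j\|_2)<\sum_{j\in S^c}f(\|\mathbf u_j\|_2).\tag{2}$$

Condition $(b_1)$ is the usual null space property, and $(b_2)$ is its complex version. For $f(t)=t$, van den Berg and Friedlander [2] proved that $(a_r)$ and $(b_r)$ are equivalent, and Foucart and Gribonval [5] proved that $(b_1)$ and $(b_2)$ are equivalent. Lai and Liu then obtained the following.

**Theorem 1.1** ([7, Theorem 1.3]) *Let $f(t)=t^p$ with $0<p\le1$. For all $A$, $S$ and $r$, the conditions $(a_r)$, $(b_r)$ and $(b_1)$ are equivalent.*

Wang and Peng [12] studied the corresponding joint null space constants as functions of $p$. For general penalties, the single-vector theory was developed by Gribonval and Nielsen [6], Chen and Gu [3], and Liu, Jin and Gu [8]. As far as we know, it has not been determined for which penalties Theorem 1.1 is true, or what replaces it for the others. Our main result settles the first question.

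**Theorem 1.2** *Let $f$ be a penalty, and fix integers $1\le k<r$. The following statements are equivalent:*

*(i) for all $A$ and $S$, the conditions $(a_r)$, $(b_r)$ and $(b_1)$ are equivalent;*

*(ii) for all $A$ and $S$, $(a_k)$ implies $(a_r)$;*

*(iii) there are $a,b\ge0$ and $0\le p\le q\le1$ such that*

$$f(t)=at^p+bt^q\qquad(t>0).\tag{3}$$

Thus Theorem 1.1 extends to sums of two powers, such as the $\ell_0+\ell_1$ penalty, and to nothing else. It fails for $t^{1/3}+t^{1/2}+t$, and for the capped $\ell_1$, logarithmic, exponential, SCAD and MCP penalties. For each of these and each $k$, some pair $(A,S)$ allows recovery of $k$ vectors but not of $k+1$. In particular, the real and complex null space properties differ.

For concave penalties we can say exactly how large this failure can be. Define the null space constant

$$\gamma_r=\gamma_r(f,A,S)=\sup_{0\ne U\in\mathcal N_r(A)}\frac{\sum_{j\in S}f(\|\mathbf u_j\|_2)}{\sum_{j\in S^c}f(\|\mathbf u_j\|_2)}\in[0,\infty],$$

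with $\gamma_r=0$ if $A$ is injective. Then $(b_r)$ holds if $\gamma_r<1$ and fails if $\gamma_r>1$. Let $\xi$ be uniformly distributed on the unit sphere of $\mathbb R^r$, and put

$$\eta_r=\frac{|\xi_1|}{\mathbb E|\xi_1|},\qquad\kappa_r=\mathbb E\min(\eta_r,1).$$

For example, $\kappa_2=0.789\ldots$ and $\kappa_3=3/4$. We shall see that

$$\inf_r\kappa_r=\kappa_\infty:=1-e^{-1/\pi}+\operatorname{erfc}(1/\sqrt\pi)=0.697\ldots\tag{4}$$

**Theorem 1.3** *Let $s\ge1$, and let $d$ be the largest integer with $d(d+1)/2\le s$. For every concave penalty $f$, every $A$ and every $S$ with $|S|=s$:*

*(i) if $r\ge d$, then $(a_r)$, $(b_r)$ and $(b_d)$ are equivalent, and $\gamma_r=\gamma_d$;*

*(ii) $\gamma_1\le\gamma_r\le\gamma_1/\kappa_r$ for every $r$.*

*Both statements are optimal over the class of concave penalties, in the following sense.*

*(iii) Let $f(t)=\min(t+\sqrt t,2)$ and $\sigma\ge s\ge3$. There is a matrix $A$ such that $(a_{d-1})$ holds for every index set of size at most $\sigma$, while $(a_d)$ fails for some set of size $s$.*

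*(iv) Let $f(t)=\min(t,1)$, $r\ge2$ and $\gamma>\kappa_r$. There are $A$ and $S$, with no restriction on $|S|$, such that $\gamma_1<\gamma$ and $\gamma_r>1$.*

Hence the single-vector condition $\gamma_1<\kappa_\infty$ guarantees joint recovery for every concave penalty and any number of vectors, and no larger threshold does so. For concave penalties on supports of size at most two, $(b_1)$ alone characterizes joint recovery.

Theorems 1.2 and 1.3 are proved in §2 and §3. In §4 we turn to recovery on all supports of a given size. There the single-vector condition remains necessary and sufficient for a larger class of penalties, which contains all concave penalties with finite slope at the origin.

## 2 The Proof of Theorem 1.2

The proof has three parts: the equivalence of $(a_r)$ and $(b_r)$, the sufficiency of (3), and its necessity. Monotonicity and subadditivity give

$$f(t)\le\lceil t/u\rceil f(u)\le(1+t/u)f(u)\qquad(t,u>0).\tag{5}$$

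In particular, $f>0$ on $(0,\infty)$. The first part is the standard argument (cf. [6], [7]).

**Lemma 2.1** *For every penalty, $(a_r)$ and $(b_r)$ are equivalent. Moreover, $(b_r)$ implies $(b_k)$ for $k\le r$.*

**Proof.** Assume $(b_r)$. If $X$ is supported in $S$ and $0\ne U\in\mathcal N_r(A)$, then

$$\sum_{j\in S}f(\|\mathbf x_j\|_2)\le\sum_{j\in S}f(\|\mathbf x_j+\mathbf u_j\|_2)+\sum_{j\in S}f(\|\mathbf u_j\|_2)<\sum_{j=1}^Nf(\|\mathbf x_j+\mathbf u_j\|_2).$$

This is $(a_r)$. Conversely, split a nonzero $U\in\mathcal N_r(A)$ as $U_S+U_{S^c}$ according to its rows. The matrices $U_S$ and $-U_{S^c}$ are distinct and have the same image under $A$, so $(a_r)$ gives (2). The last assertion follows by appending zero columns. ∎

The second part uses the spherical averaging of [7].

**Lemma 2.2** *If $f$ has the form (3), then $(b_1)$ implies $(b_r)$.*

**Proof.** Since $p=q$ is allowed, we may assume $a,b>0$. Put

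$$\Delta_\alpha(U)=\sum_{j\in S^c}\|\mathbf u_j\|_2^\alpha-\sum_{j\in S}\|\mathbf u_j\|_2^\alpha.$$

For $0\neq\mathbf z\in\mathcal N_1(A)$, condition $(b_1)$ gives $a\lambda^p\Delta_p(\mathbf z)+b\lambda^q\Delta_q(\mathbf z)>0$ for all $\lambda>0$. Letting $\lambda\to0$ and $\lambda\to\infty$, we see that $\Delta_p(\mathbf z)$ and $\Delta_q(\mathbf z)$ are nonnegative. They cannot both vanish.

Let $0\ne U\in\mathcal N_r(A)$. Almost surely $U\xi$ is a nonzero null vector. By rotation invariance,

$$\mathbb E\,\Delta_\alpha(U\xi)=\mathbb E|\xi_1|^\alpha\cdot\Delta_\alpha(U)\qquad(\alpha\ge0).$$

Hence $\Delta_p(U)$ and $\Delta_q(U)$ are nonnegative and not both zero. This gives (2). ∎

The third part is the main one. It does not require the row norms to be Euclidean.

**Theorem 2.1 (Rigidity Theorem)** *Let $f$ be a penalty and $1\le k<r$. Fix any norms on $\mathbb R^k$ and $\mathbb R^r$, and use them in $(b_k)$ and $(b_r)$ in place of $\|\cdot\|_2$. If $(b_k)$ implies $(b_r)$ for all $A$ and $S$, then $f$ has the form (3).*

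We first convert the hypothesis into an integral representation. For norms, duality of this kind is classical (cf. [13]). We then use an extreme point argument modeled on that of Choquet and Deny [4].

We need three standard facts about a compact convex set $K$ in a locally convex space (see [10, §1]).

* **Krein–Milman.** Each point of $K$ is the barycenter of a probability measure on the closure of the set of extreme points.
* **Bauer.** The only probability measure on $K$ whose barycenter is a given extreme point is the point mass there.
* **Milman.** If $K$ is the closed convex hull of a set $O$, then every extreme point of $K$ lies in $\overline O$.

For a positive nondecreasing function $h$ on $(0,\infty)$ and $\lambda>0$, put

$$\Lambda_\lambda(h)=\int_1^2h(\lambda t)\,dt,\qquad(D_\lambda h)(t)=\frac{h(\lambda t)}{\Lambda_\lambda(h)}.$$

Then $D_\lambda D_{\lambda'}=D_{\lambda\lambda'}$. Let $O=\{D_\lambda f:\lambda>0\}$, and let $K$ be the closed convex hull of $O$ in $L^1_{\rm loc}(0,\infty)$. Each $h\in O$ is a penalty with $h(1)\le1\le h(2)$, so (5) yields

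$$\frac t{2+t}\le h(t)\le1+t.\tag{6}$$

By Helly's selection theorem and dominated convergence, $K$ is compact and metrizable. Its elements are represented by nondecreasing functions satisfying (6) and $\Lambda_1(h)=1$. We always set $h(0)=0$.

If $h_n\to h$ in $K$ and $t_n\to t>0$, where $h$ is continuous at $t$, then $h_n(t_n)\to h(t)$ for any nondecreasing representatives. Indeed, $h_n(t_n)$ eventually lies between the averages of $h_n$ over $[t-2\varepsilon,t-\varepsilon]$ and $[t+\varepsilon,t+2\varepsilon]$. It follows that $\Lambda_\lambda(h)$ and $D_\lambda h$ are jointly continuous in $(\lambda,h)$. Since $D_\lambda$ maps the convex hull of $O$ into itself, we have $D_\lambda K\subset K$.

Write $\|\cdot\|$ for both norms, and let $\mathcal P$ be the compact set of $k\times r$ matrices of operator norm one. A monotone function has countably many discontinuities, and each level set of a nonzero seminorm has Lebesgue measure zero. Therefore, if $(h_n,P_n)\to(h,P)$ in $K\times\mathcal P$, then for almost every $x\in\mathbb R^r$,

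$$h_n(\|P_nx_n\|)\to h(\|Px\|)\quad\text{whenever }x_n\to x.\tag{7}$$

The same holds with the identity of $\mathbb R^r$ in place of $P_n$ and $P$. By (6), these functions are uniformly bounded on bounded sets. When integrating over $K$ we use right-continuous representatives, so that $(h,t)\mapsto h(t)$ is Borel.

**Lemma 2.3** *Under the hypothesis of Theorem 2.1, for every $g\in K$ there is a finite positive measure $\nu$ on $K\times\mathcal P$ such that*

$$g(\|x\|)=\int h(\|Px\|)\,d\nu(h,P)\quad\text{for almost every }x\in\mathbb R^r.\tag{8}$$

**Proof.** Let $\Gamma\subset L^1_{\rm loc}(\mathbb R^r)$ be the convex cone of all functions given by the right side of (8). We first check that $\Gamma$ is closed. By (7), the map

$$(h,P)\mapsto\int\varphi(x)h(\|Px\|)\,dx$$

is continuous for each bounded measurable $\varphi$ with compact support. When $\varphi$ is the indicator of the unit ball, this map has a positive minimum. Hence the measures representing a convergent sequence in $\Gamma$ have bounded masses. The limit of a weak\* convergent subsequence represents the limit function.

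The map $g\mapsto g(\|\cdot\|)$ from $K$ to $L^1_{\rm loc}(\mathbb R^r)$ is affine and continuous. So it suffices to show that $f(\lambda\|\cdot\|)\in\Gamma$ for every $\lambda>0$. Suppose this fails for some $\lambda$. By the Hahn–Banach theorem, there is a bounded measurable $\varphi$ with compact support whose pairing is nonnegative on $\Gamma$ and negative at $f(\lambda\|\cdot\|)$. After adding a small positive multiple of the indicator of the unit ball, we have

$$\int\varphi(x)h(\|Px\|)\,dx>0\ \text{ on }K\times\mathcal P,\qquad\int\varphi(x)f(\lambda\|x\|)\,dx<0.\tag{9}$$

Partition $\mathbb R^r$ into a grid of cubes of side $1/n$, and let $\pi_n(x)$ be the center of the cube containing $x$. We claim that for all large $n$,

$$\int\varphi(x)f(\|Q\pi_n(x)\|)\,dx>0\quad\text{for every nonzero }Q\in\mathbb R^{k\times r}.$$

Otherwise the inequality fails, for infinitely many $n$, at some $Q_n=\lambda_nP_n$ with $\lambda_n>0$ and $P_n\in\mathcal P$. Divide by $\Lambda_{\lambda_n}(f)$ and pass to a subsequence along which $(D_{\lambda_n}f,P_n)\to(h,P)$. By (7) and dominated convergence, $\int\varphi(x)h(\|Px\|)\,dx\le0$, contrary to (9). This proves the claim. Dominated convergence also gives $\int\varphi(x)f(\lambda\|\pi_n(x)\|)\,dx<0$ for large $n$.

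Fix such an $n$. The two integrals are finite sums, so there are finitely many $y_i\in\mathbb R^r$ and $c_i\in\mathbb R$ with

$$\sum_ic_if(\|Qy_i\|)>0\ \text{ for all }Q\ne0,\qquad\sum_ic_if(\lambda\|y_i\|)<0.\tag{10}$$

Since $f\ge0$, both inequalities survive a sufficiently small increase of the $c_i$. We may therefore take the $c_i$ to be rational, and then integers with $N:=\sum_i|c_i|>r$.

Let $U\in\mathbb R^{N\times r}$ contain $|c_i|$ copies of the row $y_i$ for each $i$. Let $S$ index the rows with $c_i<0$, and choose $A$ whose null space is the column space of $U$. Every nonzero element of $\mathcal N_k(A)$ has the form $UQ^T$ with $Q\ne0$. By (10), condition $(b_k)$ holds, while $\lambda U$ violates $(b_r)$. This contradicts the hypothesis. ∎

For $0\le\alpha\le1$, let $g_\alpha(t)=t^\alpha/\int_1^2u^\alpha\,du$.

**Lemma 2.4** *Under the hypothesis of Theorem 2.1, every extreme point of $K$ equals $g_\alpha$ for some $\alpha\in[0,1]$.*

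**Proof.** Let $g$ be an extreme point and take $\nu$ as in (8). Clearly $\nu\ne0$. Put $\omega_P(x)=\|Px\|/\|x\|$. By Fubini's theorem and polar coordinates, almost every $x$ has the following two properties: $\omega_P(x)>0$ for $\nu$-almost every $(h,P)$, and (8) holds at $tx/\|x\|$ for almost every $t>0$. For such an $x$,

$$g=\int\big(D_{\omega_P(x)}h\big)\,\Lambda_{\omega_P(x)}(h)\,d\nu(h,P).$$

Integration over $t\in[1,2]$ shows that $\Lambda_{\omega_P(x)}(h)\,d\nu$ is a probability measure. Its density is positive $\nu$-almost everywhere, and $D_{\omega_P(x)}h\in K$. Bauer's theorem gives

$$D_{\omega_P(x)}h=g\tag{11}$$

for $\nu$-almost every $(h,P)$. By Fubini's theorem again, there is a single pair $(h,P)$ for which (11) holds for almost every $x$.

Since $k<r$, the matrix $P$ has a nontrivial kernel. So the continuous function $\omega_P$ takes both values $0$ and $1$ on the connected set $\mathbb R^r\setminus\{0\}$. The preimage of each nonempty open subinterval of $(0,1)$ is then open and nonempty, and has positive measure. Thus $D_\lambda h=g$ for a dense set of $\lambda\in(0,1)$, and by continuity for all $\lambda\in(0,1)$.

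It follows that $D_\lambda g=D_\lambda D_{1/2}h=D_{\lambda/2}h=g$ for $0<\lambda<1$. Applying $D_{1/\lambda}$ extends this identity to all $\lambda>0$. For the right-continuous representative, it says that

$$g(\lambda t)g(1)=g(\lambda)g(t)\qquad(\lambda,t>0).$$

So $g/g(1)$ is positive, monotone and multiplicative, and hence equals $t^\alpha$ for some $\alpha\ge0$. By (6), $\alpha\le1$. ∎

**Proof of Theorem 2.1.** The set $\{g_\alpha:0\le\alpha\le1\}$ is compact. By Lemma 2.4 and the Krein–Milman theorem, there is a nonzero finite positive measure $\vartheta$ on $[0,1]$ such that

$$f(t)=\int_{[0,1]}t^\alpha\,d\vartheta(\alpha)$$

for almost every $t>0$. Since $f$ is monotone and the right side is continuous, this holds for every $t>0$.

Let $p$ and $q$ be the smallest and largest points of the support of $\vartheta$. The probability measures proportional to $\lambda^\alpha\,d\vartheta(\alpha)$ converge weakly to the point mass at $p$ as $\lambda\to0$, and to the point mass at $q$ as $\lambda\to\infty$. Hence $D_\lambda f$ tends to $g_p$ and $g_q$, respectively, and

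$$\overline O=O\cup\{g_p,g_q\}.$$

If $f$ is a multiple of a power, we are done. Otherwise $O$ contains no $g_\alpha$. By Milman's theorem and Lemma 2.4, the only possible extreme points of $K$ are then $g_p$ and $g_q$. So $K$ is the segment between them. Since $D_1f\in K$, we obtain (3). ∎

We can now finish the proof of Theorem 1.2. Lemmas 2.1 and 2.2 show that (iii) implies (i). If (i) holds, then $(a_k)\Rightarrow(b_k)\Rightarrow(b_1)\Rightarrow(a_r)$, which is (ii). Finally, (ii) implies (iii) by Lemma 2.1 and Theorem 2.1. ∎

## 3 The Proof of Theorem 1.3

We prove the two positive statements first and then construct the examples. Part (i) uses the rank reduction method of Barvinok [1] and Pataki [9].

**Lemma 3.1** *Let $f$ be a concave penalty, $r\ge2$ and $r(r+1)/2>|S|$. For each $U\in\mathcal N_r(A)$ there is $V\in\mathcal N_{r-1}(A)$, with rows $\mathbf v_j$, such that*

$$\|\mathbf v_j\|_2=\|\mathbf u_j\|_2\quad(j\in S),\qquad\sum_{j\in S^c}f(\|\mathbf v_j\|_2)\le\sum_{j\in S^c}f(\|\mathbf u_j\|_2).$$

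**Proof.** By counting dimensions, there is a nonzero symmetric $r\times r$ matrix $H$ with $\mathbf u_j^TH\mathbf u_j=0$ for all $j\in S$. The set $J=\{\tau:I+\tau H\succeq0\}$ is a closed interval containing $0$, and $J\ne\mathbb R$. Since $t\mapsto f(\sqrt t)$ is concave, the function

$$\phi(\tau)=\sum_{j\in S^c}f\Big(\sqrt{\mathbf u_j^T(I+\tau H)\mathbf u_j}\Big)$$

is concave and nonnegative on $J$.

If $J$ is bounded, $\phi$ attains its minimum at an endpoint. The same holds if $J$ is a half-line, because a nonnegative concave function cannot decrease in the unbounded direction. At such an endpoint $\tau_0$, the matrix $I+\tau_0H$ is singular, so it equals $WW^T$ with $W\in\mathbb R^{r\times(r-1)}$. Take $V=UW$. ∎

**Proof of (i).** Suppose that a nonzero $U\in\mathcal N_r(A)$ violates (2). Then $U_S\ne0$. Applying Lemma 3.1 $r-d$ times gives a nonzero element of $\mathcal N_d(A)$ that violates (2). Thus $(b_d)$ implies $(b_r)$, and Lemma 2.1 gives the remaining implications. The same reduction, applied to every $U$ with $U_S\neq0$, shows that $\gamma_r\le\gamma_d$. Appending zero columns shows that $\gamma_r$ is nondecreasing in $r$. ∎

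**Proof of (ii).** Only the upper bound remains, and we may assume $\gamma_1<\infty$. Put $\tilde f(t)=\mathbb Ef(t\eta_r)$. Since $\mathbb E\eta_r=1$, Jensen's inequality gives $\tilde f\le f$. Concavity and monotonicity give $f(t\eta_r)\ge\min(\eta_r,1)f(t)$. Thus

$$\kappa_rf\le\tilde f\le f.\tag{12}$$

Let $U\in\mathcal N_r(A)$. Apply the definition of $\gamma_1$ to the null vector $U\xi/\mathbb E|\xi_1|$ and take expectations. Together with (12), this gives

$$\kappa_r\sum_{j\in S}f(\|\mathbf u_j\|_2)\le\sum_{j\in S}\tilde f(\|\mathbf u_j\|_2)\le\gamma_1\sum_{j\in S^c}\tilde f(\|\mathbf u_j\|_2)\le\gamma_1\sum_{j\in S^c}f(\|\mathbf u_j\|_2).\qquad∎$$

To verify (4), write a standard Gaussian vector in $\mathbb R^r$ as $G=R\xi$, where $R=\|G\|_2$ is independent of $\xi$. Then $|G_1|/\mathbb E|G_1|=(R/\mathbb ER)\eta_r$, and direct integration gives $\mathbb E\min(|G_1|/\mathbb E|G_1|,1)=\kappa_\infty$. Jensen's inequality in $R$ and the Lipschitz property of $\min(t,1)$ yield

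$$0\le\kappa_r-\kappa_\infty\le\mathbb E\,|R/\mathbb ER-1|.$$

The right side tends to zero as $r\to\infty$.

**Proof of (iii).** Here $d\ge2$. Let $n=d(d+1)/2$, and let $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^d$ be the unit vectors

$$\mathbf e_i\quad(1\le i\le d),\qquad(3\mathbf e_i+4\mathbf e_l)/5\quad(1\le i<l\le d).$$

For a nonzero $P\in\mathbb R^{(d-1)\times d}$, write $t_j=\|P\mathbf v_j\|_2$.

We claim that some $t_j$ lies outside $\{0,1\}$. Suppose not. If $\|P\mathbf e_i\|_2\ne\|P\mathbf e_l\|_2$ for some $i<l$, then one of the $t_j$ equals $3/5$ or $4/5$. So all $\|P\mathbf e_i\|_2$ are equal, and they equal $1$ because $P\ne0$. Then

$$\|P(3\mathbf e_i+4\mathbf e_l)/5\|_2^2=1+\tfrac{24}{25}\langle P\mathbf e_i,P\mathbf e_l\rangle$$

is positive, and so equals $1$. This gives $d$ orthonormal vectors in $\mathbb R^{d-1}$, which is impossible.

Now $f(t)\le2\sqrt t$, with equality only at $t=0$ and $t=1$. So the quotient $\sum_jf(t_j)/\sum_j\sqrt{t_j}$ is less than $2$ for every $P\ne0$. It is continuous in $P$, tends to $1$ as $P\to0$, and tends to $0$ as $\|P\|\to\infty$. Its supremum $\rho$ is therefore less than $2$.

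Fix $c\in(\rho,2)$. Choose an integer $M$ so large that

$$M-2\sigma>n,\qquad c(1-2\sigma/M)>\rho,\qquad c+c^2/M<2,$$

and put $\delta=(c/M)^2<1$. Let $U$ have first rows $\mathbf v_1,\dots,\mathbf v_n$, followed by $M$ copies of each $\delta\mathbf v_j$. Choose $A$ whose null space is the column space of $U$.

The first $n$ rows of $U$ have total penalty $2n$. The others have total penalty $nM(\sqrt\delta+\delta)=n(c+c^2/M)<2n$. Hence $(a_d)$ fails on $\{1,\dots,n\}$, and so also on $\{1,\dots,s\}$.

A nonzero element of $\mathcal N_{d-1}(A)$ has the form $UP^T$ with $P\ne0$. Put $F=\sum_jf(\delta t_j)$, and let $|T|\le\sigma$. The rows of $UP^T$ in $T$ have total penalty at most $\sum_jf(t_j)+\sigma F$. The rows in $T^c$ have total penalty at least $(M-\sigma)F$. It remains to show that

$$(M-2\sigma)F>\sum_jf(t_j).$$

If $\delta t_j\le1$ for all $j$, then $F\ge(c/M)\sum_j\sqrt{t_j}$, so the left side exceeds $\rho\sum_j\sqrt{t_j}\ge\sum_jf(t_j)$. Otherwise $F\ge2$, so the left side exceeds $2n\ge\sum_jf(t_j)$. Thus $(b_{d-1})$, and hence $(a_{d-1})$, holds on $T$. ∎

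**Proof of (iv).** Write $\eta=\eta_r$, $\kappa=\kappa_r$ and $\mu=\mathbb E|\xi_1|$. Set

$$\psi(\lambda)=\mathbb E\min(\lambda\eta,1),\qquad\alpha=\mathbb E[\eta\mathbf 1_{\{\eta<1\}}],\qquad\beta=\mathbb P(\eta\ge1).$$

Then $\alpha,\beta>0$ and $\alpha+\beta=\kappa$. By (12), and by splitting the expectation at $\eta=1$,

$$\kappa\min(\lambda,1)\le\psi(\lambda)\le\min(\lambda,\,1,\,\alpha\lambda+\beta).\tag{13}$$

Also $\psi(\lambda)\to1$ as $\lambda\to\infty$, and $\psi(\lambda)/\lambda\to1$ as $\lambda\to0$.

Fix $\varepsilon\in(0,1)$. We claim that for sufficiently large $L>1$,

$$\beta\psi(L\lambda)+\alpha L\psi(\lambda/L)\ge(1-\varepsilon)\psi(\lambda)\quad\text{for all }\lambda>0.\tag{14}$$

There are three ranges to consider.

* If $L^{-1/2}\le\lambda\le L^{1/2}$, the two limits above show that the left side is at least $(1-\varepsilon)(\beta+\alpha\lambda)$.
* If $\lambda<L^{-1/2}$, the first term is at least $\beta\kappa\sqrt L\,\lambda\ge\lambda$.
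* If $\lambda>L^{1/2}$, the second term is at least $\alpha\kappa\sqrt L\ge1$.

In each case (14) follows from (13). Fix such an $L$.

Next we choose unit vectors $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^r$ such that

$$\Big|\frac1n\sum_{j=1}^nf(|\langle\mathbf w,\mathbf v_j\rangle|)-\psi(\mu\|\mathbf w\|_2)\Big|\le\varepsilon\,\psi(\mu\|\mathbf w\|_2)\quad\text{for all }\mathbf w\in\mathbb R^r.\tag{15}$$

To do so, use the uniform law of large numbers [11]: the empirical measure of independent copies of $\xi$ converges almost surely to the law of $\xi$, uniformly over half-spaces. Take a sample whose error on every half-space is at most $\varepsilon\kappa\mu/2$. For a unit vector $\mathbf v$,

$$f(|\langle\mathbf w,\mathbf v\rangle|)=\int_0^{\min(\|\mathbf w\|_2,1)}\mathbf 1_{\{|\langle\mathbf w,\mathbf v\rangle|>\tau\}}\,d\tau.$$

So the left side of (15) is at most $\varepsilon\kappa\mu\min(\|\mathbf w\|_2,1)$. Since $\mu\le1$, (13) gives (15).

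Choose positive integers $M,M_1,M_2$ with

$$(1-\varepsilon)\frac\beta\kappa\le\frac{M_1}M<\frac\beta\kappa,\qquad(1-\varepsilon)\frac{\alpha L}\kappa\le\frac{M_2}M<\frac{\alpha L}\kappa.$$

Let $U$ have $M$ copies of each row $\mathbf v_j$, $M_1$ copies of each $L\mathbf v_j$, and $M_2$ copies of each $\mathbf v_j/L$. Let $S$ index the rows of the first kind, and choose $A$ whose null space is the column space of $U$.

The penalty of $U$ on $S$ is $nM$. On $S^c$ it is $n(M_1+M_2/L)<nM$. Hence $\gamma_r>1$.

A nonzero null vector has the form $U\mathbf w$ with $\mathbf w\ne0$. Put $\lambda=\mu\|\mathbf w\|_2$. By (15), its penalty on $S$ is at most $nM(1+\varepsilon)\psi(\lambda)$. By (15) and (14), its penalty on $S^c$ is at least

$$n(1-\varepsilon)\big(M_1\psi(L\lambda)+M_2\psi(\lambda/L)\big)\ge\frac{nM}\kappa(1-\varepsilon)^3\psi(\lambda).$$

Therefore $\gamma_1\le\kappa(1+\varepsilon)/(1-\varepsilon)^3$, which is less than $\gamma$ for small $\varepsilon$. This completes the proof of Theorem 1.3. ∎

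## 4 A Condition for Recovery on All Supports using (1)

We now ask for recovery on every support of size at most $s$. For $r=1$ and penalties with $f(t)/t$ nonincreasing, Gribonval and Nielsen [6] showed that the null space constant of order $s$ is at most that of $\ell_1$. Chen and Gu [3, Theorem 2] showed that the two constants are equal if $f$ is also weakly convex.

The proof below combines the comparison and scaling arguments behind these results with the averaging of [7]. The additional ingredient is a separate treatment of ranks one and at least two. It gives strict inequality even when the null space constant equals $1$.

**Theorem 4.1** *Let $f$ be a penalty and $0<p\le1$. Suppose that $f(t)/t^p$ is nonincreasing on $(0,\infty)$, and that for some sequence $\lambda_n>0$,*

$$f(\lambda_nt)/f(\lambda_n)\to t^p\quad\text{for all }t>0.\tag{16}$$

*Then for every $A$ and all $r,s\ge1$, condition $(a_r)$ holds for all $S$ with $|S|\le s$ if and only if $(b_1)$ holds for all such $S$.*

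**Proof.** Necessity follows from Lemma 2.1. Assume that $(b_1)$ holds for all sets of size at most $s$. Then every nonzero null vector has more than $s$ nonzero entries. Applying $(b_1)$ to $\lambda_n\mathbf z$ and using (16), we get

$$\Delta(\mathbf z,T):=\sum_{j\in T^c}|z_j|^p-\sum_{j\in T}|z_j|^p\ge0\qquad(\mathbf z\in\mathcal N_1(A),\ |T|\le s).\tag{17}$$

Let $0\ne U\in\mathcal N_r(A)$. It suffices to prove (2) when $S$ indexes $s$ rows of largest norm. These rows are nonzero, and so is some row in $S^c$. If $U$ has rank one, its row norms are the absolute values of the entries of a nonzero null vector, and (2) follows from $(b_1)$.

Suppose that $U$ has rank at least two. Then $\mathbf u_i$ and $\mathbf u_l$ are linearly independent for some $i\in S$ and $l\in S^c$, since otherwise all rows would lie on one line. Choose a unit vector $\theta$ with $\langle\mathbf u_i,\theta\rangle=0\ne\langle\mathbf u_l,\theta\rangle$. With $T=(S\setminus\{i\})\cup\{l\}$, (17) gives

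$$\Delta(U\theta,S)=\Delta(U\theta,T)+2|\langle\mathbf u_l,\theta\rangle|^p>0.$$

So the continuous nonnegative function $\xi\mapsto\Delta(U\xi,S)$ has positive average over the sphere. By rotation invariance,

$$\sum_{j\in S}\|\mathbf u_j\|_2^p<\sum_{j\in S^c}\|\mathbf u_j\|_2^p.$$

Let $\tau=\min_{j\in S}\|\mathbf u_j\|_2>0$ and $c=f(\tau)/\tau^p$. Since $f(t)/t^p$ is nonincreasing,

$$\sum_{j\in S}f(\|\mathbf u_j\|_2)\le c\sum_{j\in S}\|\mathbf u_j\|_2^p<c\sum_{j\in S^c}\|\mathbf u_j\|_2^p\le\sum_{j\in S^c}f(\|\mathbf u_j\|_2).$$

Lemma 2.1 completes the proof. ∎

Every concave penalty with $\lim_{t\to0+}f(t)/t<\infty$ satisfies the hypotheses with $p=1$ and $\lambda_n\to0$. So for the capped $\ell_1$, logarithmic, exponential, SCAD and MCP penalties, single and joint recovery are equivalent when all supports of size at most $s$ are considered together. By Theorem 1.2, they need not be equivalent on a fixed support.

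Concavity alone is not enough here. Take $s=3$ in Theorem 1.3(iii). For $f(t)=\min(t+\sqrt t,2)$ and any $\sigma\ge3$, there is a matrix for which (1) recovers every real $\sigma$-sparse vector but fails on some jointly $3$-sparse pair. We do not know whether the hypotheses of Theorem 4.1 are necessary for penalties other than multiples of $t^0$.

## References

[1] Barvinok, A. I., Problems of distance geometry and convex properties of quadratic maps, Discrete Comput. Geom., 13 (1995), 189–202.

[2] van den Berg, E. and M. P. Friedlander, Joint-sparse recovery from multiple measurements, arXiv:0904.2051, 2009.

[3] Chen, L. and Y. Gu, The convergence guarantees of a non-convex approach for sparse recovery, IEEE Trans. Signal Process., 62 (2014), 3754–3767; arXiv:1211.7089.

[4] Choquet, G. and J. Deny, Sur l'équation de convolution $\mu=\mu*\sigma$, C. R. Acad. Sci. Paris, 250 (1960), 799–801.

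[5] Foucart, S. and R. Gribonval, Real versus complex null space properties for sparse vector recovery, C. R. Acad. Sci. Paris, Ser. I, 348 (2010), 863–865.

[6] Gribonval, R. and M. Nielsen, Highly sparse representations from dictionaries are unique and independent of the sparseness measure, Appl. Comput. Harmon. Anal., 22 (2007), 335–355.

[7] Lai, M.-J. and Y. Liu, The null space property for sparse recovery from multiple measurement vectors, Appl. Comput. Harmon. Anal., 30 (2011), 402–406. Theorem numbers refer to the preprint of May 6, 2010.

[8] Liu, J., J. Jin, and Y. Gu, Robustness of sparse recovery via $F$-minimization: a topological viewpoint, IEEE Trans. Inform. Theory, 61 (2015), 3996–4014; arXiv:1301.0093.

[9] Pataki, G., On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, Math. Oper. Res., 23 (1998), 339–358.

[10] Phelps, R. R., Lectures on Choquet's Theorem, 2nd ed., Lecture Notes in Mathematics 1757, Springer, 2001.

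[11] Vapnik, V. N. and A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, Theory Probab. Appl., 16 (1971), 264–280.

[12] Wang, C. and J. Peng, Analysis of the equivalence relationship in joint sparse recovery, arXiv:1701.01850, 2017.

[13] Witsenhausen, H. S., Metric inequalities and the zonoid problem, Proc. Amer. Math. Soc., 40 (1973), 517–520.
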